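\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Heavy Traffic at $H=0$: The Queue Fed by Scheduled Traffic\\ with Cauchy-Like Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduled traffic, customer $j$ holds an appointment at time $j$ and shows up at time $j+\xi_j$, where the $\xi_j$'s are iid. We study the single server queue with deterministic service fed by this traffic when $\Pro(\pm\xi_0>x)\sim d_\pm/x$. This is the case in which the Gaussian limit of the traffic has Hurst parameter $H=0$ and gives no heavy traffic approximation. We show that the steady-state workload at spare capacity $\epsilon$ is asymptotic to $\gamma\log(1/\epsilon)$, for an explicit $\gamma$ that the Gaussian limit does not determine. Under a mild rate condition on the tails, we find the mean workload up to a bounded error, and prove a central limit theorem, in three regimes. If $d_+>0$ or $d_->1$, the second term of the mean is a multiple of $\log\log(1/\epsilon)$. If the perturbations are bounded above, it is a multiple of $\log\log\log(1/\epsilon)$ when $d_-=1$, and it is absent when $d_-<1$. In the first regime we also obtain a limit law at order one. The workload plus the truncated net number of late customers asymptotically follows a periodically modulated Gumbel law, mixed over a critical Poisson multiplicative chaos.
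\end{abstract}

\section{Introduction}
When a facility works by appointment, its arrival stream is a regular schedule blurred by unpunctuality. The model in which customer $j$ arrives at time $j+\xi_j$, with independent and identically distributed (iid) perturbations $\xi_j$, goes back to Winsten (1959) and is called scheduled traffic. Random service times mask the effect of the perturbations in heavy traffic. The basic object of study is therefore the $S/D/1$ queue, in which service is deterministic.

Its behavior is known on both sides of a boundary. For Pareto-like perturbations with tail index below one, Araman and Glynn (2012) proved convergence of the traffic to fractional Brownian motion (fBM) with $H\in(0,1/2)$, and deduced a heavy traffic limit for the workload. For tail index above one, Araman, Chen, Glynn and Xia (2022) showed that the critically loaded workload grows like $\log t/\log\log t$. Araman and Glynn (2022) characterized stability at critical loading for perturbations with finite mean. At the boundary, where the tail is Cauchy-like, Araman and Glynn (2023) found a Gaussian limit that can be read as fBM with $H=0$. They also showed that the rescaled traffic is not tight. The workload is a supremum over the path of the traffic, so their theorem leaves the behavior of the queue undetermined.

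This paper treats the queue at the boundary. Tightness fails because the number of late customers, less the number of early ones, is a logarithmically correlated field. Over a horizon $T$, its typical fluctuations have order $\sqrt{\log T}$, while its largest have order $\log T$. The largest fluctuations drive the queue, and they obey Poisson rather than Gaussian large deviations. Under a rate condition on the tails, Theorem~\ref{th:work} gives the mean workload up to $O(1)$, and the fluctuations around it, in three regimes. Theorem~\ref{th:law} gives the limit law of the extremes in the main regime, which includes the Cauchy distribution and the Pareto distributions of index one. Corollary~\ref{cor:lln} gives the leading order with no rate condition.

Several ideas come from outside queueing. A link between $H=0$ and logarithmic correlation appears in Fyodorov, Khoruzhenko and Simm (2016). The $\frac32\log\log$ correction and the randomly shifted Gumbel law originate with Bramson (1978a) and Lalley and Sellke (1987). The limit law was proved for non-lattice branching random walks by A\"{\i}d\'ekon (2013) and Bramson, Ding and Zeitouni (2016), and for a class of Gaussian fields by Madaule (2015). Cook and Zeitouni (2020) found a non-Gaussian leading constant for a field built from random permutations. Our limit measure is a critical version of the Poisson cascades of Barral and Mandelbrot (2002), constructed as in Duplantier et al.\ (2014). The threshold between our regimes is that of Dvoretzky's covering problem; see Shepp (1972), Kahane (1985) and, for covering numbers, Barral and Fan (2005). The triple logarithm is the analogue of a result of Bramson (1978b) for trees.

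The limit theorems just cited do not apply here. Scheduled traffic has no tree structure, its counts are integers, and its scales are dependent because each customer arrives only once. Our main tool is an exact factorization, based on the convolution method of Le Cam (1960). Near one or two time points, the law of the traffic is that of a branching random walk convolved with a signed measure of bounded exponential norm. This transfers both bounds and sharp asymptotics for very rare events. The two-level barrier that we then use follows A\"{\i}d\'ekon and Shi (2010) and A\"{\i}d\'ekon (2013).

\section{Description of Main Results}
Let $(\xi_j:j\in\Z)$ be iid, and put $N(s,t]=\sum_jI(s<j+\xi_j\le t)$. Each customer brings one unit of work, and the server works at rate $1+\epsilon$. The steady-state workload is
\[
W_\epsilon(t)=\sup_{s\le t}\{N(s,t]-(1+\epsilon)(t-s)\}.
\]
Whenever $\epsilon$ appears, we write $T=1/\epsilon$. Except in Corollary~\ref{cor:lln}, we assume that
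\begin{equation}\label{eq:tail}
\Pro(\pm\xi_0>x)=\frac{d_\pm}{x}+O\Big(\frac1{x(\log x)^{1+\eta}}\Big)
\end{equation}
as $x\to\infty$, where $\eta>0$, $d_\pm\ge0$ and $d_++d_->0$.

Put $\phi_{u,x}(t)=I(u\le t)-I(u+x\le t)$ and $\phi_j=\phi_{j,\xi_j}$. Thus $\phi_j(t)$ is $1$ if customer $j$ is late at time $t$, is $-1$ if she is early, and is $0$ otherwise. Infinitely many of these terms are nonzero at any time, so we truncate. With $\{t\}$ denoting the fractional part of $t$, let
\[
B_T(t)=\sum_{j:|\xi_j|\le T}\phi_j(t),\qquad
\Gamma_T(t)=\sum_{j:|\xi_j|>T}(\phi_j(t)-\phi_j(0)),\qquad
Y_T(t)=\{t\}+B_T(t)+\Gamma_T(t).
\]
Then $N(s,t]-(t-s)=Y_T(s)-Y_T(t)$, and hence
\begin{equation}\label{eq:V}
V_T:=W_\epsilon(0)+B_T(0)=\sup_{t\le0}\{Y_T(Tt)+t\}.
\end{equation}
Define
\[
\Lambda(\lambda)=d_+(e^\lambda-1)+d_-(e^{-\lambda}-1),\qquad
v=\inf_{\lambda>0}\frac{1+\Lambda(\lambda)}{\lambda},\qquad \gamma=v-d_++d_-.
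\]
If $d_+>0$ or $d_->1$, the infimum is attained at the unique $\theta>0$ with $\theta\Lambda'(\theta)-\Lambda(\theta)=1$, and $v=\Lambda'(\theta)$. Otherwise $v=0$. We consider three regimes, each with its own centering $m_T$:
\[
\begin{array}{lll}
\text{I.}& d_+>0\text{ or }d_->1, & m_T=v\log T-\frac{3}{2\theta}\log\log T;\\[3pt]
\text{II.}& \xi_0\text{ is bounded above and }d_-=1,\quad & m_T=-(\log\log\log T)/\log2;\\[3pt]
\text{III.}& \xi_0\text{ is bounded above and }d_-<1, & m_T=0.
\end{array}
\]

\begin{theorem}\label{th:work}
Assume (\ref{eq:tail}) and one of regimes I, II and III. There exist $c,C>0$ such that $\Pro(|V_T-m_T|>y)\le Ce^{-cy}$ for all $y\ge0$ and all large $T$. As $\epsilon\downarrow0$,
\[
\e W_\epsilon(0)=m_T-(d_+-d_-)\log T+O(1).
\]
Moreover, for distinct $t_1,\dots,t_p$, the random variables
\[
\frac{W_\epsilon(\lfloor t_wT\rfloor)-\gamma\log T}{\sqrt{(d_++d_-)\log T}},\qquad 1\le w\le p,
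\]
converge jointly in distribution to independent standard normals.
\end{theorem}

For example, let $\Pro(|\xi_0|>x)=1/x$ for $x\ge1$. Then
\[
\e W_\epsilon(0)=
\begin{cases}
(e-1)\log T-\frac32\log\log T+O(1)&\text{if }\xi_0>0\text{ a.s.},\\[2pt]
\log T-(\log\log\log T)/\log 2+O(1)&\text{if }\xi_0<0\text{ a.s.}
\end{cases}
\]
These two streams are time reversals of one another and have the same Gaussian limit. Replacing $\Lambda$ by its quadratic approximation would give the constant $\sqrt2$, which is wrong for both.

\begin{corollary}\label{cor:lln}
Assume only that $x\Pro(\pm\xi_0>x)\to d_\pm$, with $d_++d_->0$. Then $W_\epsilon(0)/\log(1/\epsilon)\to\gamma$ in probability as $\epsilon\downarrow0$.
\end{corollary}

Although the workload has unbounded fluctuations, the buffer needed at critical loading is deterministic up to a stochastically bounded error.

\begin{corollary}\label{cor:peak}
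Assume (\ref{eq:tail}), and suppose that $\xi_0$ and $-\xi_0$ each belong to one of the three regimes, with centerings $m_T$ and $m_T^*$. If the server works at rate $1$ and starts empty at time $0$, the largest workload during $[0,T]$ is $m_T+m_T^*+O_P(1)$.
\end{corollary}

We next describe the limit law in regime I. Put $\Delta=1/|v|$ if $v\ne0$ and $\Delta=1$ otherwise. Let $b=e^\Delta$ and $q=v\Delta$, so that $q$ is an integer. Let $\Pi$ be a Poisson process of points $(u,x)$, with intensity $d_\pm x^{-2}\,du\,dx$ on $\{\pm x>0\}$. Set
\begin{gather*}
S_k^\infty(t)=qk-\sum_{(u,x)\in\Pi:\,b^{-k}<|x|\le1}\phi_{u,x}(t),\qquad
\Gamma(t)=\sum_{(u,x)\in\Pi:\,|x|>1}(\phi_{u,x}(t)-\phi_{u,x}(0)),\\
\cD_k(dt)=b^kS_k^\infty(t)e^{-\theta S_k^\infty(t)}\,dt.
\end{gather*}

\begin{theorem}\label{th:law}
Assume (\ref{eq:tail}) and regime I.
\begin{itemize}
\item[i.)] There is a random measure $\cD$ such that $\cD_k(J)\to\cD(J)\in(0,\infty)$ a.s.\ for each bounded interval $J$ of positive length. Put $\cM(dt)=e^{\theta\Gamma(t)}\cD(dt)$.
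\item[ii.)] There is a non-increasing function $G:\mathbb R\to(0,\infty)$, with $G(y+1)=e^{-\theta}G(y)$, such that for any disjoint bounded intervals $J_1,\dots,J_p$,
\[
\Pro\Big(\sup_{t\in J_w}Y_T(Tt)\le y_w,\ 1\le w\le p\Big)-\e\exp\Big(-e^{\theta m_T}\sum_{w=1}^pG(y_w)\cM(J_w)\Big)\to0
\]
as $T\to\infty$, uniformly for the $y_w-m_T$ in bounded sets.
\item[iii.)] As $\epsilon\downarrow0$,
\[
\sup_y\Big|\Pro(W_\epsilon(0)+B_T(0)\le y)-\e\exp\Big(-e^{\theta m_T}\int_{-\infty}^0G(y-t)\,\cM(dt)\Big)\Big|\to0.
\]
Furthermore, there is a continuous function $\chi$ of period $1$ for which
\[
\e W_\epsilon(0)=\gamma\log T-\frac3{2\theta}\log\log T+\chi(m_T)+o(1).
\]
\end{itemize}
\end{theorem}

The measure $\cM$ depends on the perturbations only through $d_\pm$. The rest of their distribution enters part ii.) through the periodic function $e^{\theta y}G(y)$, for which we have no closed form. We do not prove an analogue of Theorem~\ref{th:law} in regimes II and III. When $d_+=0$, $d_-\le1$ and $\xi_0$ is unbounded above, we prove only Corollary~\ref{cor:lln}.

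\section{Proof of Main Results}
Throughout, $T$ is large. The positive constants $c$ and $C$ may depend on the law of $\xi_0$, and on parameters that appear as subscripts or are declared fixed. We call $|\xi_j|$ the \emph{size} of customer $j$. She \emph{covers} $t$ if $\phi_j(t)\ne0$, and \emph{touches} a set if she covers one of its points.

Fix a value $x$ of the perturbation with $|x|\ge1$, and an interval of length $L$. The customer touches the interval for $|x|+L+O(1)$ appointment times, and covers all of it for $(|x|-L)^++O(1)$ of them. Also, integration by parts in (\ref{eq:tail}) gives
\begin{equation}\label{eq:mean}
\e[|\xi_0|;\,r<\pm\xi_0\le r']=d_\pm\log(r'/r)+O(1),\qquad1\le r\le r',
\end{equation}
and the error is $O((\log2r)^{-1-\eta})$ when $r'/r$ is bounded. We compute expected numbers of customers from these two facts.

A sum $X$ of independent indicators satisfies Chernoff's bound $\Pro(X\ge y)\le\exp(e^\lambda\e X-\lambda y)$ for $\lambda>0$. Let $1\le s\le\log T$, and apply this bound to $O(e^s)$ overlapping intervals of length $2Te^{-s}$. We find that, with probability at least $1-e^{Cs-y/2}$,
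\begin{equation}\label{eq:coarse}
\begin{gathered}
\text{no subinterval of $[0,T]$ of length $Te^{-s}$ is touched by}\\
\text{more than $y/2$ customers with sizes in $(Te^{-s},T]$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{pr:max}
Let $M_T=\sup_{0\le t<T}B_T(t)$. Under the hypotheses of Theorem~\ref{th:work}, $\Pro(|M_T-m_T|>y)\le Ce^{-cy}$ for $y\ge0$.
\end{proposition}

We prove this in Sections~\ref{sec:comp}--\ref{sec:deg}. Since $M_T\ge B_T(0)$, Chernoff's bound gives $\Pro(M_T<m_T-y)\le e^{C\log T-y}$. For the lower tail we may therefore assume that $y$ is large and that $\kappa y\le\frac12\log T$, where $\kappa>0$ is any sufficiently small constant.

\subsection{Proof of Theorem~\ref{th:work} and the Corollaries}
For an integer $m\ge0$, let $A_m$ count the customers of size above $T$ who arrive in $(-(m+1)T,0]$. Let $A_m'$ count those whose appointments lie in $(-mT,0]$. For $t\in[-m-1,-m]$,
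\[
Y_T(Tt)+t\le1+B_T(Tt)+A_m-A_m'-m.
\]
Both counts are sums of independent indicators. Their means are $O(m+1)$ and differ by $O(1)$. Apply Bernstein's inequality and Proposition~\ref{pr:max}, and sum over the unit intervals. This gives
\begin{equation}\label{eq:far}
\Pro\Big(\sup_{t\le-m}\{Y_T(Tt)+t\}>m_T+y\Big)\le Ce^{-c(m+y)},\qquad y\ge-m/2.
\end{equation}
Taking $m=0$ bounds the upper tail of $V_T$. The lower tail follows from $V_T\ge\sup_{-2T\le t\le0}B_T(t)-A_2'-2$.

By (\ref{eq:tail}), there is a real number $c_0$ with
\begin{equation}\label{eq:EB}
\e B_T(0)=\sum_{i\ge0}\Pro(i<\xi_0\le T)-\sum_{i\ge1}\Pro(i\le-\xi_0\le T)=(d_+-d_-)\log T+c_0+o(1).
\end{equation}
Together with (\ref{eq:V}), this gives the mean workload. Since $\sum_j(\e|\phi_j(t)|)^2\le C$, we also have
\[
\mathrm{Cov}(B_T(s),B_T(t))=(d_++d_-)\log^+\frac{T}{1+|t-s|}+O(1).
\]
The vector $(B_T(\lfloor t_wT\rfloor))_{w\le p}$ is a sum of independent, uniformly bounded vectors, so the Lindeberg--Feller theorem applies to it. By stationarity, $W_\epsilon(i)=m_T-B_T(i)+O_P(1)$ at any integer $i$. This proves Theorem~\ref{th:work}.

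For Corollary~\ref{cor:lln}, write $\xi_j=Q(u_j)$, where $Q$ is the quantile function and the $u_j$ are iid uniform. Put $\xi_j'=d_+/(1-u_j)-d_-/u_j$. Theorem~\ref{th:work} applies to $(\xi_j')$, and $x\Pro(|\xi_0-\xi_0'|>x)\to0$. For an integer $s\le T^3$, the difference $|N(-s,0]-N'(-s,0]|$ is bounded by a sum of independent indicators with mean at most
\[
2\e\min(|\xi_0-\xi_0'|+1,T^3)=o(\log T).
\]
By Chernoff's bound with $\lambda$ large, the maximum of these differences is $o_P(\log T)$. Restricting the supremum that defines either workload to integer times changes it by at most $2$. Finally, $\Pro(N(-s,0]>(1+\epsilon)s)\le e^{-c\epsilon^2s}$, and likewise for $N'$. So, with probability tending to one, the times $s>T^3$ do not contribute. The two workloads thus differ by $o_P(\log T)$.

For Corollary~\ref{cor:peak}, fix $\lambda>0$. The suprema of $|\Gamma_T|$ and $|B_T-B_{\lambda T}|$ over $|t|\le CT$ are $O_P(1)$, and $m_{\lambda T}=m_T+O(1)$. Proposition~\ref{pr:max} therefore gives
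\begin{equation}\label{eq:anyJ}
\sup_{t\in J}Y_T(Tt)=m_T+O_P(1)
\end{equation}
for every bounded interval $J$ of positive length. If $B_T^*$ is built from the perturbations $(-\xi_{-j})$, then $B_T^*(-t)=-B_T(t-)$. Hence $\inf_{t\in J}Y_T(Tt)=-m_T^*+O_P(1)$. The largest workload is $\sup_{0\le s\le t\le T}(Y_T(s)-Y_T(t))$. Bound it above by dropping the constraint $s\le t$, and below by imposing $s\le T/2\le t$. \qed

\subsection{Comparison with a Branching Random Walk}\label{sec:comp}
In this subsection and the next we assume regime I. Put
\[
n=\lfloor\log_bT\rfloor,\qquad h=\lfloor n/2\rfloor,\qquad \tau=Tb^{-n},\qquad a=\lfloor\tfrac3{2\theta}\log n\rfloor,
\]
so that $qn-a=m_T+O(1)$. Let $r_k=Tb^{-k}$ for $0\le k<h$, and $r_k=b^{n-k}$ for $h\le k\le n$. A customer has \emph{level} $k\in\{1,\dots,n-1\}$ if her size is in $(r_k,r_{k-1}]$, and level $n$ if her size is at most $r_{n-1}=b$. Let $X_k(t)$ be the sum of $\phi_j(t)$ over the customers of level $k$. Put $S_k(t)=qk-\sum_{l\le k}X_l(t)$, so that $B_T(t)=qn-S_n(t)$.

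\paragraph{The reference walk.}
Let $X_1,X_2,\dots$ be iid, each the difference of independent Poisson variables with means $d_+\Delta$ and $d_-\Delta$. Put $S_k=qk-\sum_{l\le k}X_l$. Since $\e e^{-\theta S_1}=1/b$, we can define a probability $\hat\Pro$ by
\begin{equation}\label{eq:tilt}
\Pro(E)=b^{-k}\,\hat\e[e^{\theta S_k};E],\qquad E\in\sigma(S_1,\dots,S_k).
\end{equation}
Under $\hat\Pro$, $S$ is an aperiodic integer-valued walk with mean $q-\Delta\Lambda'(\theta)=0$, variance $\varsigma^2>0$ and all exponential moments. For integers $x,y\ge0$, let
\[
p_k(x,y)=\hat\Pro(x+S_l\ge0\text{ for }l\le k,\ x+S_k=y).
\]
The ballot estimate $\sum_yp_k(x,y)\le C(1+x)(1+k)^{-1/2}$ is classical (Kozlov 1976). By time reversal, it also holds with the roles of $x$ and $y$ exchanged. Split the path into two or three equal parts and use $\max_y\hat\Pro(S_k=y)\le C(1+k)^{-1/2}$. This gives
\begin{equation}\label{eq:ballot}
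p_k(x,y)\le C\,\frac{1+x\wedge y}{1+k},\qquad p_k(x,y)\le C\,\frac{(1+x)(1+y)}{(1+k)^{3/2}}.
\end{equation}
Suppose that the barrier rises by $w\ge0$ at time $k$. The probability of staying above it, and ending at height $y$ above it at time $k+m$, is
\begin{equation}\label{eq:two}
p_{k,m}(x,y;w):=\sum_{u\ge w}p_k(x,u)p_m(u-w,y)\le\frac{C(1+x)(1+y)}{(1+k\vee m)(1+k\wedge m)^{1/2}}.
\end{equation}
Here we bounded the longer factor pointwise and summed the shorter one.

Let $U$ and $U^*$ be the renewal functions of the descending and ascending ladder heights, each normalized to equal $x+O(1)$. We use Lemma 3.1 and Proposition 4.1 of Caravenna and Chaumont (2013). The first states that $U(x)=\sum_yp_1(x,y)U(y)$. With $\psi(u)=ue^{-u^2/2\varsigma^2}$, the second gives constants $c',c''>0$ such that
\[
kp_k(x,y)=c'U(x)\psi(y/\sqrt k)+o(1),\qquad kp_k(y,x)=c''U^*(x)\psi(y/\sqrt k)+o(1)
\]
as $k\to\infty$, for fixed $x$ and uniformly in $y$. Let $k,m=n/2+O(1)$ and $w=O(\log n)$. Substituting these two expressions into (\ref{eq:two}), one after the other, costs $o(n^{-3/2})$ and leaves a Riemann sum. So there is $c_1>0$ such that, for fixed $x$ and $y$,
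\begin{equation}\label{eq:sharp}
n^{3/2}p_{k,m}(x,y;w)\to c_1U(x)U^*(y).
\end{equation}

\paragraph{The factorization.}
Fix a finite union $\mathcal I$ of intervals $[i,i+1)$, $i\in\Z$. Let $\cG$ be the additive group of finitely supported sequences $\omega=(\omega_l)$ of integer-valued, right-continuous step functions on $\mathcal I$. Put $|\omega|=\sum_l\sup_{\mathcal I}|\omega_l|$. The signed measures on $\cG$ with
\[
\|\sigma\|=\int e^{4\theta|\omega|}\,|\sigma|(d\omega)<\infty
\]
form a commutative Banach algebra under convolution, with unit $\delta_0$. Write $\nu^\circ=\nu-\nu(\cG)\delta_0$. For $\nu\ge0$, $\exp(\nu^\circ)$ is the law of the sum of the points of a Poisson process with intensity $\nu$.

\begin{lemma}\label{le:factor}
Let $(\zeta_j)$ be finitely many independent random elements of $\cG$ with $|\zeta_j|\le1$. Let $\mu_j$ be the law of $\zeta_j$ restricted to $\cG\setminus\{0\}$, let $\bar\mu_j$ be its mass, and put $\mu=\sum_j\mu_j$. For any finite measure $\nu$ on $\{|\omega|=1\}$, the law of $\sum_j\zeta_j$ is $\exp(\nu^\circ)*\sigma$, where
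\begin{equation}\label{eq:sigma}
\sigma=\exp((\mu-\nu)^\circ)*\prod_j\big[(\delta_0+\mu_j^\circ)*\exp(-\mu_j^\circ)\big].
\end{equation}
The $j$th bracket is within $C\bar\mu_j^2$ of $\delta_0$ in norm, and $\|\sigma\|\le\exp(C|\mu-\nu|(\cG)+C\sum_j\bar\mu_j^2)$.
\end{lemma}
\begin{proof}
The law of $\zeta_j$ is $\delta_0+\mu_j^\circ$, which gives the identity. The bounds hold because $\|\mu_j^\circ\|\le C\bar\mu_j\le C$ and the power series of $(1+z)e^{-z}-1$ starts at $z^2$.
\end{proof}

For $E\subset\Z^k$, let $E^r$ be the set of vectors within distance $r$ of $E$ in the maximum norm. Say that an interval \emph{realizes} $E$ if $(S_l(t))_{l\le k}\in E$ for one of its points $t$. For integers $i$ and $i'$, let $k(i,i')$ be the largest $k\le n$ with $|i-i'|\le r_k$, or $0$ if there is none.

\begin{lemma}\label{le:comp}
i.) For $1\le k\le n$, $E\subset\Z^k$ and $i\in\Z$,
\[
\Pro([i,i+\lceil r_k\rceil)\text{ realizes }E)\le C\sum_{r\ge0}e^{-4\theta r}\,\Pro(S\in E^r).
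\]
ii.) Let $S$ and $S'$ be reference walks that share their first $k(i,i')$ increments and are otherwise independent. For $E\subset\Z^n$,
\[
\Pro([i,i+1)\text{ and }[i',i'+1)\text{ both realize }E)\le C\sum_{r\ge0}e^{-4\theta r}\,\Pro(S\in E^r,\ S'\in E^r).
\]
\end{lemma}
\begin{proof}
For i.), let $\mathcal I$ be the interval and $L$ its length. If customer $j$ has level $l\le k$, let $\zeta_j$ have $l$th entry $\phi_j|_{\mathcal I}$ and all other entries zero. Otherwise let $\zeta_j=0$. Then $\sum_j\zeta_j=(X_l|_{\mathcal I})_{l\le k}$. Since $\bar\mu_j\le C/(r_k+\mathrm{dist}(j,\mathcal I))$, we have $\sum_j\bar\mu_j^2\le C$.

Let $e_l\in\cG$ have the constant $1$ as its $l$th entry and zeros elsewhere. Let $\nu$ put mass $d_\pm\Delta$ at $\pm e_l$ for each $l\le k$. By (\ref{eq:mean}) and the counts preceding it, the level $l$ part of $\mu-\nu$ has total variation at most
\begin{equation}\label{eq:mismatch}
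C(1+n-l)^{-1-\eta}+CL/r_l.
\end{equation}
The one exception is an additional mass $d_\pm\log\tau\le C$ at $\pm e_h$, which arises because $r_{h-1}/r_h=\tau b$. The sum of (\ref{eq:mismatch}) over $l\le k$ is bounded, so $\|\sigma\|\le C$. Now $\exp(\nu^\circ)$ is the law of the reference increments, viewed as constant functions. Adding $\omega$ to them moves every partial sum by at most $|\omega|$. Integrating against $|\sigma|$ proves i.).

For ii.), let $\mathcal I$ be the union of the two unit intervals, use all $n$ levels, and put $k=k(i,i')$. For $l\le k$, define $\nu$ as before, and apply (\ref{eq:mismatch}) to the convex hull of $\mathcal I$. For $l>k$, let $\nu$ put mass $d_\pm\Delta$ at $\pm$ the indicator of each of the two intervals, placed in entry $l$. At level $k+1$, both $\mu$ and $\nu$ have bounded mass. Customers at levels above $k+1$ have size less than $|i-i'|$, so the expected number of them that touch both intervals is at most $2$. For the others, apply (\ref{eq:mismatch}) to each interval separately. Again $\|\sigma\|\le C$, and we conclude as before.
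\end{proof}

\subsection{Proof of Proposition~\ref{pr:max} in Regime I}
For integers $\alpha\ge1$ and $z\ge0$, call a point $t$ \emph{$z$-high} if $S_n(t)\le a+z$. Call it \emph{$\alpha$-good} if
\[
S_k(t)\ge aI(k\ge h)-\alpha\qquad\text{for all }k\le n.
\]
Put $\varrho_k=(n/(1+|k-h|))^{1/2}\ge1$ and $\pi_k=\varrho_k^2(1+k\wedge(n-k))^{-3/2}$. By treating the range $|k-h|<n/4$ separately, we obtain, for $m\ge1$ and $K\ge0$,
\begin{equation}\label{eq:sums}
\sum_{h\le k\le n,\ k>n-m}\varrho_k\le Cm,\qquad\sum_{k\wedge(n-k)\ge K}\pi_k\le C(1+K)^{-1/3}.
\end{equation}

\begin{lemma}\label{le:barrier}
The probability that $S_k(t)<-\alpha$ for some $k\le n$ and $t\in[0,T)$ is at most $Ce^{-c\alpha}$. The probability that $[0,T)$ contains a $z$-high point that is not $\alpha$-good is at most $C_ze^{-c\alpha}$.
\end{lemma}
\begin{proof}
For each $k$, cover $[0,T)$ by $O(b^k)$ intervals as in Lemma~\ref{le:comp} i.). Let $E_k$ be the set of paths that first go below $-\alpha$ at time $k$. By (\ref{eq:tilt}),
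\[
b^k\,\Pro(S\in E_k^r)\le e^{\theta(r-\alpha)}\,\hat\Pro(S_l\ge-\alpha-r\text{ for }l<k,\ S_k<r-\alpha).
\]
The parts of these events on which $S_k<-\alpha-r$ are disjoint as $k$ varies. By (\ref{eq:ballot}), the remaining parts have total probability at most $C(\alpha+r)(1+r)^2$. Summing over $k$ and $r$ proves the first claim.

Now let $t$ be $z$-high and not $\alpha$-good, with $S_l(t)\ge-\alpha$ for all $l$. Then there are integers $L\in(\alpha,a+\alpha]$ and $k\ge h$ with $S_k(t)=\min_{h\le l\le n}S_l(t)=a-L$. Fix $L$ and $k$.

If $k>n-e^{\theta L/2}$, keep only the constraints up to time $k$, and call the resulting set of paths $E$. By (\ref{eq:tilt}) and (\ref{eq:two}),
\[
b^k\,\Pro(S\in E^r)\le e^{\theta(a-L+r)}\sum_{y\le2r}p_{h,k-h}(\alpha+r,y;a+\alpha-L)\le C\alpha e^{2\theta r}e^{-\theta L}\varrho_k.
\]
If $k\le n-e^{\theta L/2}$, keep all the constraints. Then
\[
b^n\,\Pro(S\in E^r)\le e^{\theta(a+z+r)}\sum_{y\le2r}\ \sum_{y'\le L+z+2r}p_{h,k-h}(\alpha+r,y;a+\alpha-L)\,p_{n-k}(y,y')\le C_z\alpha e^{2\theta r}L^2\pi_k.
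\]
Lemma~\ref{le:comp} and (\ref{eq:sums}) bound the total probability by $C_z\alpha\sum_{L>\alpha}(e^{-\theta L/2}+L^2e^{-\theta L/6})$.
\end{proof}

\begin{lemma}\label{le:moments}
Let $H_i$ be the event that $[i,i+1)$ contains a point that is $\alpha$-good and $z$-high. For all integers $i$ and $i'$, with $k=k(i,i')$,
\[
\Pro(H_i\cap H_{i'})\le C_{\alpha,z}\,b^{k-2n}\pi_k.
\]
If $\alpha$ is a sufficiently large constant, then $\Pro(H_i)\ge c/T$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:comp} ii.). Paths in $E^r$ are $\alpha'$-good and $z'$-high, where $\alpha'=\alpha+r$ and $z'=z+r$. Condition on the height $y\ge0$ of $S_k$ above the barrier. By (\ref{eq:tilt})--(\ref{eq:two}), the probabilities of the common part and of each branch have the following bounds, up to factors polynomial in $\alpha'$, $z'$ and $y$:
\[
\begin{array}{c|c|c}
&\text{common part}&\text{each branch}\\\hline
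k<h&b^{-k}e^{\theta(y-\alpha')}(1+k)^{-3/2}&b^{k-n}e^{\theta(\alpha'+z'-y)}\varrho_k\\
k\ge h&b^{-k}e^{\theta(y-\alpha')}\varrho_k&b^{k-n}e^{\theta(\alpha'+z'-y)}(1+n-k)^{-3/2}
\end{array}
\]
Multiply the first entry by the square of the second and sum over $y$. The result is at most $C_{\alpha,z}(1+r)^Ce^{3\theta r}b^{k-2n}\pi_k$, which is summable against $e^{-4\theta r}$.

For the lower bound, consider the event that the point $i$ is $\alpha$-good and $S_n(i)=a$. Take $\sigma$ from the proof of Lemma~\ref{le:comp} i.) with $k=n$, and put $\bar\omega=\sum_l\omega_l(i)$. By (\ref{eq:tilt}), this event has probability
\[
b^{-n}e^{\theta a}\int e^{\theta\bar\omega}\,\hat p(\omega)\,\sigma(d\omega),
\]
where $\hat p(\omega)$ is its $\hat\Pro$-probability when $\omega$ is added to the reference increments. If $|\omega|\le\alpha/2$, then $\hat p(\omega)$ lies between the two numbers $p_{h,n-h}(\alpha\pm|\omega|,\alpha\pm|\omega|+\bar\omega;a)$. Use (\ref{eq:sharp}) in that case and (\ref{eq:two}) otherwise. For $n\ge n_0(\alpha)$, we obtain
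\[
|n^{3/2}\hat p(\omega)-c_1\alpha^2|\le C\alpha(1+|\omega|)^2
\]
for all $\omega$, with $C$ independent of $\alpha$. The factorization also gives $\int e^{\theta\bar\omega}d\sigma=b^{-n\Lambda(\theta)}\e e^{\theta B_T(i)}$. This is at least $c$, because (\ref{eq:mean}) and $\sum_j\bar\mu_j^2\le C$ imply $\log\e e^{\theta B_T(i)}=\Lambda(\theta)\log T+O(1)$. So the probability is at least $b^{-n}e^{\theta a}n^{-3/2}(c\alpha^2-C\alpha)$.
\end{proof}

A point with $S_n(t)<a-\alpha$ is $0$-high and not $\alpha$-good. Lemma~\ref{le:barrier} therefore gives the upper tail of $M_T$.

There are $O(b^{2n-k})$ pairs of integers in $[0,T)$ with $k(i,i')=k$. By Lemma~\ref{le:moments} with $z=0$, (\ref{eq:sums}) and the second moment inequality, $\Pro(M_T\ge m_T-C)\ge c$. Now put $s=\kappa y$ and $T'=Te^{-s}$. The suprema of $B_{T'}$ over the intervals $[4i\lceil T'\rceil,4i\lceil T'\rceil+T')$ are independent copies of $M_{T'}$. At least $ce^s$ of these intervals lie in $[0,T)$. Except with probability $\exp(-ce^s)$, one of the suprema is at least $m_{T'}-C\ge m_T-Cs$. If (\ref{eq:coarse}) also holds, then $M_T\ge m_T-Cs-y/2$. Taking $\kappa$ small gives the lower tail. \qed

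\subsection{Proof of Proposition~\ref{pr:max} in Regimes II and III}\label{sec:deg}
Write $d=d_-$. Fix $x_0\ge2$ with $\xi_0\le x_0$ a.s.\ and $\Pro(|\xi_0|>x_0)\le1/3$. In this subsection only, let $T_k=Te^{-k}$ and $n=\lfloor\log(T/x_0)\rfloor$, and let level $k$ consist of the sizes in $(T_k,T_{k-1}]$, for $1\le k\le n$. Smaller customers make a bounded contribution to $B_T$, and all customers at levels $1,\dots,n$ have negative perturbations. Hence $M_T=-\underline M+O(1)$, where $\underline M$ is the least number of the latter that cover a point of $[0,T)$.

\paragraph{Upper bound on $\underline M$.}
A \emph{$k$-cell} is an interval $[3iT_k,(3i+1)T_k)\subset[0,T)$ with $i\in\Z$. Its \emph{load} is the number of customers at levels $1,\dots,k$ that touch it. Condition on the customers of size above $T_k$. The others are then iid with the law of $\xi_0$ given $|\xi_0|\le T_k$. At each appointment of a conditioned customer, add a fictitious customer with this law. This can only increase loads.

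Let $m\ge m_*$, where $m_*$ is a large constant, and suppose that $k+m\le n$. In a given $k$-cell, let $Z$ count the $(k+m)$-cells touched by exactly one customer at levels $k+1,\dots,k+m$. Different $k$-cells give independent counts. The probabilities of touching one $(k+m)$-cell sum to $dm+O(1)$. The probabilities of touching at least one of two such cells, at distance of order $e^sT_{k+m}$, sum to $d(m+s)+O(1)$. These probabilities are at most $1/2$, and their squares have bounded sum. Therefore
\[
\e Z\ge cm\,e^{(1-d)m},\qquad\e Z^2\le Cm^2\sum_{s=0}^me^{(1-d)(m+s)}.
\]
Suppose that at least $\mathsf N$ of the $k$-cells have load at most $u$. By Chebyshev's inequality, at least $c_2\mathsf Nm$ of the $(k+m)$-cells then have load at most $u+1$, for a constant $c_2>0$. The failure probability is at most $C/\mathsf N$ if $d<1$, and at most $Cm/\mathsf N$ if $d=1$.

Start at $k=\lfloor\kappa y\rfloor$. On the event (\ref{eq:coarse}) with $s=k$, there are at least $\mathsf N_0=ce^{\kappa y}$ cells with load at most $y/2$. If $d<1$, a single step to depth $n$ gives $\Pro(\underline M>y/2+1)\le Ce^{-cy}$. Since $\underline M\ge0$, this settles regime III.

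If $d=1$, take an integer $D\ge\max(m_*,2/c_2)$. Put $m_i=D2^{2^i}$ and $\mathsf N_i=\mathsf N_02^im_i/m_0$, so that $c_2\mathsf N_im_i\ge\mathsf N_{i+1}$. Take steps of depths $m_0,m_1,\dots$. When the remaining depth before step $i$ is less than $m_i+m_*$, finish in one step. There are at most $\log_2\log n+C$ steps, and their failure probabilities sum to at most $C/\mathsf N_0$. Thus
\[
\Pro(\underline M>\log_2\log n+C+y/2)\le Ce^{-cy}.
\]

\paragraph{Lower bound on $\underline M$ when $d=1$.}
An early customer who covers $\lfloor t\rfloor$ also covers $t$, so it is enough to consider integer sites. Let $0\le k<l\le n$, and let $\mathcal I$ consist of $\lceil T_k\rceil$ consecutive sites. Call a site \emph{free} if no customer at levels $k+1,\dots,l$ covers it. We first use a stopping argument that is standard in random covering (see Kahane 1985) to show that
\begin{equation}\label{eq:free}
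\Pro(\mathcal I\text{ contains a free site})\le C/(l-k).
\end{equation}
The event that $i$ is the largest free site of $\mathcal I$ depends only on the customers $j>i$. On this event, none of them at levels $k+1,\dots,l$ covers a site to the left of $i$. For $T_l\le u\le T_k$, the site $i-u$ is therefore free with conditional probability
\[
\prod_{w=1}^u\big(1-\Pro(|\xi_0|\ge w,\ T_l<|\xi_0|\le T_k)\big)\ge cT_l/u.
\]
These probabilities sum to at least $cT_l(l-k)$. The expected number of free sites within distance $T_k$ of $\mathcal I$ is at most $CT_ke^{k-l}=CT_l$. This proves (\ref{eq:free}).

Let $F$ be the event that $\mathcal I$ contains a free site and no customer at levels $1,\dots,k$ covers all of $\mathcal I$. The second condition has probability at most $Ce^{-k}$. Conditioning on it keeps the customers independent and can only increase the law of each $\xi_j$ on levels $k+1,\dots,l$. It thus makes free sites less likely, so $\Pro(F)\le Ce^{-k}/(l-k)$. Deleting $u$ specified customers multiplies this bound by at most $2^u$, because each has size at most $x_0$ with probability at least $1/2$.

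Take positive integers $k_0,k_1,\dots$ with $k_u\ge2k_{u-1}$, and put $k_{-1}=0$. For $k_u\le n$, let $\mathcal A_u$ be the event that every site in $[0,T)$ is covered by more than $u$ customers at levels $1,\dots,k_u$. Suppose that $\mathcal A_u$ is the first of these events to fail, and that it fails at site $i$. Then exactly $u$ such customers cover $i$. They can be listed as $j_0,\dots,j_{u-1}$, with $j_w$ at level at most $k_w$. After they are deleted, $F$ occurs with $k=k_{u-1}$ and $l=k_u$, for the block $\mathcal I$ containing $i$. Sum over the $O(e^{k_{u-1}})$ blocks and over the customers $j_w$. The expected number of candidates for $j_w$ that touch a given block is at most $Ck_w$. So, for an integer constant $C_1$,
\[
\Pro(\mathcal A_u\text{ is the first to fail})\le C_1^{u+1}k_0\cdots k_{u-1}/k_u.
\]
For an integer $A\ge1$, choose $k_u=A(2C_1)^{u+1}k_0\cdots k_{u-1}$. The bounds then sum to at most $1/A$, and $2C_1k_u=(4C_1^2A)^{2^u}$. Hence $\Pro(\underline M\le u)\le1/A$ whenever $(4C_1^2A)^{2^u}\le n$. Taking $A=\lfloor\exp(2^y)/(4C_1^2)\rfloor$ gives
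\[
\Pro(\underline M\le\log_2\log n-y)\le C\exp(-2^y).
\]
Since $\log_2\log n=-m_T+O(1)$, this settles regime II. \qed

\subsection{Proof of Theorem~\ref{th:law}}
We return to the notation of Section~\ref{sec:comp}.

\paragraph{Step 1: The limit measure.}
Fix an integer $K\ge1$, and call a customer \emph{long} if her size exceeds $r_K=Tb^{-K}$. Consider the points $(j/T,\xi_j/T)$ of the long customers whose rescaled appointment or arrival lies in a given bounded interval. By (\ref{eq:tail}) and the Poisson limit theorem, they converge in law to the corresponding finite part of $\Pi$. (The expected number of them with $|\xi_j|>xT$ is $O(1/x)$, uniformly in $T$.) So, on bounded intervals, the values and jump locations of the step function $t\mapsto(\Gamma_T,S_1,\dots,S_K)(Tt)$ converge jointly in law to those of $(\Gamma,S_1^\infty,\dots,S_K^\infty)$. In particular, Lemma~\ref{le:barrier} gives
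\begin{equation}\label{eq:nocross}
\Pro\big(S_k^\infty(t)\ge-\alpha\text{ for all }k\text{ and all }|t|\le A\big)\ge1-C_Ae^{-c\alpha}.
\end{equation}

For each $t$, $(S^\infty_k(t))$ is a copy of the reference walk. Hence
\begin{equation}\label{eq:f}
f_k^\alpha(t)=b^ke^{-\theta S_k^\infty(t)}\,U(\alpha+S_k^\infty(t))\,I\big(\min_{l\le k}S_l^\infty(t)\ge-\alpha\big)
\end{equation}
is a non-negative martingale in $k$ with mean $U(\alpha)$. The measures $f_k^\alpha(t)\,dt$ therefore converge vaguely a.s.\ to a measure $\cD^\alpha$ with $\e\cD^\alpha(dt)\le U(\alpha)\,dt$. This measure has no fixed atoms, so the masses of each fixed bounded interval converge too.

On the event in (\ref{eq:nocross}), the total variation of $f_k^\alpha(t)\,dt-\cD_k(dt)$ on $[-A,A]$ is at most
\[
(\alpha+C)\int_{-A}^Ab^ke^{-\theta S_k^\infty(t)}I\big(\min_{l\le k}S_l^\infty(t)\ge-\alpha\big)\,dt.
\]
The integral is a non-negative supermartingale with mean $2A\,\hat\Pro(\min_{l\le k}S_l\ge-\alpha)\to0$, so it tends to $0$ a.s. Let $\cD$ be the increasing limit of $\cD^\alpha$ as $\alpha\to\infty$. It follows that $\cD=\cD^\alpha$ on $[-A,A]$ on the event in (\ref{eq:nocross}). This proves part i.), except for positivity, which we prove in Step 4.

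\paragraph{Step 2: A single block.}
For a threshold $y$, put $a_y(t)=qn+\Gamma_T(t)-\lfloor y\rfloor$. Then $Y_T(t)>y$ if and only if
\begin{equation}\label{eq:exceed}
a_y(t)-S_n(t)+\{t\}>\{y\}.
\end{equation}
Call such a point $t$ an \emph{exceedance}. Call it \emph{regular} if also $S_k(t)\ge a_y(t)I(k\ge h)-\alpha$ for all $k\le n$. For an integer $R\ge2$, a \emph{block} is an interval $\mathcal I=[i,i+R)$ with $i\in R\Z$. Let $H_{\mathcal I}(y)$ be the event that $\mathcal I$ contains a regular exceedance.

Let $\cF$ be generated by the identities and perturbations of the long customers. Let $\Omega_T$ be the event that at most $n_1$ of them have an appointment or an arrival in $[-(A+2)T,(A+2)T]$. For fixed $A$ and $K$, $\Pro(\Omega_T)\to1$ as $n_1\to\infty$, uniformly in $T$. Define $f_T(t)$ by (\ref{eq:f}) with $k=K$ and with $S_l(t)$ in place of $S_l^\infty(t)$.

\begin{lemma}\label{le:block}
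For each $\alpha$ and $R$ there is a locally bounded function $G_{\alpha,R}\ge0$, with $G_{\alpha,R}(y+1)=e^{-\theta}G_{\alpha,R}(y)$, that has the following property. Fix $K$, $A$ and $n_1$. On $\Omega_T$, for $|y-m_T|\le A$, every block $\mathcal I=[i,i+R)$ that meets $[-AT,AT]$ satisfies $\Pro(H_{\mathcal I}(y)\mid\cF)\le C/T$. For all but $O(\sqrt T)$ of these blocks,
\[
T\,\Pro(H_{\mathcal I}(y)\mid\cF)=R\,e^{\theta m_T}G_{\alpha,R}(y)\,e^{\theta\Gamma_T(i)}f_T(i)+o(1),
\]
uniformly in $y$, the block and the configuration in $\Omega_T$.
\end{lemma}
\begin{proof}
On $\Omega_T$, the functions $S_1,\dots,S_K$ and $a_y-a$ are bounded on these blocks. Given $\cF$, the customers who are not long are iid with the law of $\xi_0$ given $|\xi_0|\le r_K$. Apply Lemma~\ref{le:factor} on $\mathcal I$ to levels $K+1,\dots,n$. Use $\nu$ as in Lemma~\ref{le:comp} i.), but include in it the additional mass $d_\pm\log\tau$ at $\pm e_h$. Then
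\begin{equation}\label{eq:condrep}
\Pro(H_{\mathcal I}(y)\mid\cF)=\int\e\,Q_T(\omega+\tilde Xe_h)\,\sigma(d\omega).
\end{equation}
Here $\tilde X$ is the difference of independent Poisson variables with means $d_\pm\log\tau$. The quantity $Q_T(\omega)$ is the probability of $H_{\mathcal I}(y)$ when $(X_l(\cdot))_{l>K}$ is replaced by the reference increments plus $\omega$.

The conditioning changes $\mu$ by at most $n_1+O(n/T)$ in total variation, so $\|\sigma\|\le C$. The event defining $Q_T(\omega)$ forces the reference walk to be $(C+|\omega|)$-good and $(C+|\omega|)$-high. By (\ref{eq:tilt}) and (\ref{eq:two}),
\begin{equation}\label{eq:dom}
TQ_T(\omega)\le Ce^{2\theta|\omega|}.
\end{equation}
This proves the first claim.

Now discard the $O(\sqrt T)$ blocks within distance $\sqrt T$ of the appointment or arrival of a long customer. On any remaining block, $\Gamma_T$ and $S_1,\dots,S_K$ are constant, and the conditioning changes $\mu$ by only $O(T^{-1/2})$. Translate the block to $[0,R)$, and index the levels by $l'=n-l$. For fixed $l'$, the corresponding range of sizes does not depend on $T$ once $T$ is large. Thus each $\mu_j$ converges in total variation, with $\bar\mu_j\le C/(1+|j|)$. By (\ref{eq:mismatch}) and dominated convergence, $\mu-\nu$ also converges in total variation. It follows from (\ref{eq:sigma}) that $\|\sigma-\sigma_\infty\|\to0$ uniformly, where $\sigma_\infty$ depends only on $R$ and the law of $\xi_0$.

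We may assume that $\min_{k\le K}S_k(i)\ge-\alpha$, since otherwise the probability and $f_T(i)$ both vanish. Put $s=S_K(i)$. Fix $x\in\Z$ and $\omega$, and let $\ell\ge1$ be minimal such that $\omega$ is supported on the last $\ell$ levels. Decompose $Q_T(\omega+xe_h)$ according to the height $u\ge0$ of the path above the barrier $a_y-\alpha$ at time $n-\ell$. By (\ref{eq:tilt}),
\[
Q_T(\omega+xe_h)=\sum_{u\ge0}b^{K+\ell-n}e^{\theta(a_y+x+u-\alpha-s)}\,p_{h-K,\,n-\ell-h}(\alpha+s,u;a_y+x)\,g(u,\omega,\{y\}).
\]
Here $g$ is the probability that the last $\ell$ levels complete a regular exceedance. By (\ref{eq:exceed}), it depends only on the displayed arguments and on $\alpha$ and $R$. It is at most $\Pro(S_\ell\le\alpha+|\omega|-u)$, which decays faster than any exponential in $u$. So (\ref{eq:two}) and (\ref{eq:sharp}) give, uniformly in $y$,
\[
Q_T(\omega+xe_h)=b^{K-n}e^{\theta(a_y+x-s)}n^{-3/2}\big[U(\alpha+s)\bar g(\omega,\{y\})+o(1)\big],
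\]
where $\bar g(\omega,\cdot)=c_1b^\ell\sum_ue^{\theta(u-\alpha)}U^*(u)g(u,\omega,\cdot)$.

By (\ref{eq:dom}), we may replace $\sigma$ by $\sigma_\infty$ in (\ref{eq:condrep}) and apply dominated convergence. Finally, $\e e^{\theta\tilde X}=\tau^{\Lambda(\theta)}$, and the identity $\theta v=1+\Lambda(\theta)$ gives
\[
b^{-n}e^{\theta qn}\tau^{\Lambda(\theta)}n^{-3/2}=T^{\Lambda(\theta)}n^{-3/2}\sim\Delta^{3/2}T^{-1}e^{\theta m_T}.
\]
The lemma follows with
\[
G_{\alpha,R}(y)=R^{-1}\Delta^{3/2}e^{-\theta\lfloor y\rfloor}\int\bar g(\omega,\{y\})\,\sigma_\infty(d\omega).
\]
This function is non-negative because it is a limit of rescaled probabilities, and it is locally bounded by (\ref{eq:dom}).
\end{proof}

\paragraph{Step 3: Poisson approximation.}
Choose $A$ so that $J_w\subset[-A,A]$ and $|y_w-m_T|\le A$ for all $w$. Let $\mathcal E_z\in\cF$ be the event that $|a_{y_w}(t)-a|\le z$ for all $w$ and all $|t|\le(A+1)T$. Its probability tends to $1$ as $z\to\infty$, uniformly in $T$ and the $y_w$.

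Let $\alpha>z$. On $\mathcal E_z$, every exceedance is $z$-high, every $(\alpha-z)$-good exceedance is regular, and every regular exceedance is $2\alpha$-good and $\alpha$-high. By Lemma~\ref{le:barrier}, ignoring the exceedances that are not regular costs at most $C_{A,z}e^{-c\alpha}$ in probability. By Lemma~\ref{le:block}, we may also ignore the blocks that contain an endpoint of some $TJ_w$.

For a block $\mathcal I\subset TJ_w$, write $H_{\mathcal I}=H_{\mathcal I}(y_w)$ and $P_{\mathcal I}=\Pro(H_{\mathcal I}\mid\cF)$. Write $\mathcal I\sim\mathcal I'$ if the two blocks are within distance $2r_K$. Given $\cF$, $H_{\mathcal I}$ is independent of the family $(H_{\mathcal I'}:\mathcal I'\not\sim\mathcal I)$. In this situation, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives
\[
\Big|\Pro(\text{no }H_{\mathcal I}\text{ occurs}\mid\cF)-\exp\Big(-\sum_{\mathcal I}P_{\mathcal I}\Big)\Big|\le\beta_1+\beta_2,
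\]
where
\[
\beta_1=\sum_{\mathcal I\sim\mathcal I'}P_{\mathcal I}P_{\mathcal I'},\qquad
\beta_2=\sum_{\mathcal I\sim\mathcal I',\ \mathcal I\ne\mathcal I'}\Pro(H_{\mathcal I}\cap H_{\mathcal I'}\mid\cF).
\]

On $\mathcal E_z\cap\Omega_T$, Lemma~\ref{le:block} gives
\[
\beta_1\le\frac{Cr_K}R\sum_{\mathcal I}P_{\mathcal I}^2\le C_{A,\alpha,R}\,b^{-K}\int_{-A}^Af_T(Tt)^2\,dt+o(1).
\]
By Step 1, the integral converges in law to $\int_{-A}^Af_K^\alpha(t)^2dt$. By (\ref{eq:tilt}) and (\ref{eq:ballot}),
\[
b^{-K}\,\e f_K^\alpha(t)^2=\sum_up_K(\alpha,u)U(u)^2e^{\theta(\alpha-u)}\le C_\alpha K^{-3/2}.
\]
So $\e[\beta_1\wedge1;\mathcal E_z]$ vanishes when we let $T$, then $n_1$, and then $K$ tend to infinity.

To bound $\beta_2$, divide the blocks into unit intervals. The relevant pairs $(i,i')$ have $k(i,i')\ge K-C$. The number of pairs that lie in different blocks and have $k(i,i')=k$ is at most $C_Ab^{2n-k}\min(1,r_k/R)$. By Lemma~\ref{le:moments} and (\ref{eq:sums}), treating the levels with $r_k\le\sqrt R$ separately,
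\[
\e[\beta_2;\mathcal E_z]\le C_AC_\alpha\sum_{k\ge K-C}\pi_k\min(1,r_k/R)\le C_AC_\alpha\big(K^{-1/3}+(\log R)^{-1/3}\big).
\]

Lemma~\ref{le:block} also shows that, on $\Omega_T$,
\[
\sum_{\mathcal I}P_{\mathcal I}=\sum_we^{\theta m_T}G_{\alpha,R}(y_w)\int_{J_w}e^{\theta\Gamma_T(Tt)}f_T(Tt)\,dt+o(1).
\]
The coefficients of the integrals are bounded. As $T\to\infty$, the integrals converge jointly in law to $\int_{J_w}e^{\theta\Gamma}f_K^\alpha\,dt$. As $K\to\infty$, these converge a.s.\ to $\int_{J_w}e^{\theta\Gamma}d\cD^\alpha$, because $\Gamma$ is a step function independent of the $f_K^\alpha$. The limits equal $\cM(J_w)$ on the event in (\ref{eq:nocross}).

Choose $R=R(\alpha)$ so that $C_\alpha(\log R)^{-1/3}\le1/\alpha$, and put $G_\alpha=G_{\alpha,R(\alpha)}$. Let $T$, $n_1$, $K$, $\alpha$ and $z$ tend to infinity, in that order. We obtain
\begin{equation}\label{eq:approx}
\lim_{\alpha\to\infty}\limsup_{T\to\infty}\sup\Big|\Pro\Big(\sup_{t\in J_w}Y_T(Tt)\le y_w\ \forall w\Big)-\e\exp\Big(-e^{\theta m_T}\sum_wG_\alpha(y_w)\cM(J_w)\Big)\Big|=0,
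\end{equation}
where the first supremum is over all thresholds with $|y_w-m_T|\le A$.

\paragraph{Step 4: Convergence of $G_\alpha$.}
Take a single interval $J$ of positive length. By (\ref{eq:approx}), for every $y$,
\[
\Pro(\cM(J)=0)\le\liminf_{T\to\infty}\Pro\Big(\sup_{t\in J}Y_T(Tt)\le m_T-y\Big).
\]
By (\ref{eq:anyJ}), $\cM(J)>0$ a.s., which completes part i.). Thus $\Phi(u)=\e e^{-u\cM(J)}$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$.

Since $m_T$ is continuous and unbounded, we can let $T\to\infty$ along a sequence on which it is an integer. There, $e^{\theta m_T}G_\alpha(m_T+y)=G_\alpha(y)$. The probability in (\ref{eq:approx}) does not depend on $\alpha$, so $\Phi(G_\alpha(\cdot))$ is locally uniformly Cauchy. Its limit $F$ is also the limit of the distribution functions of $\sup_{t\in J}Y_T(Tt)-m_T$ along the sequence. By (\ref{eq:anyJ}), $F$ is non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

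On a closed unit interval where $F\ge1/2$, $G_\alpha$ converges uniformly. The relation $G_\alpha(y+1)=e^{-\theta}G_\alpha(y)$ extends this to locally uniform convergence on $\mathbb R$. The limit $G=\Phi^{-1}\circ F$ is non-increasing, satisfies the same relation, and is not identically zero. It is therefore positive, and $e^{\theta y}G(y)$ is bounded away from $0$ and $\infty$. Since $\sup_ye^{\theta y}|G_\alpha(y)-G(y)|\to0$, part ii.) follows from (\ref{eq:approx}).

\paragraph{Step 5: The steady state.}
By (\ref{eq:V}), $V_T\le y$ if and only if $Y_T(Tt)\le y-t$ for all $t\le0$. First restrict to $t\in[-m,0]$, and let $y-m_T$ be bounded. Bound $y-t$ above and below by step functions within distance $\kappa$ of it, and apply part ii.). The two exponents differ by at most
\[
e^{\theta m_T}\int_{-m}^0[G(y-t-\kappa)-G(y-t+\kappa)]\,\cM(dt).
\]
Outside an event of arbitrarily small probability, $\cM\le C\cD^\alpha$ on $[-m,0]$ for fixed $C$ and $\alpha$. With $\cD^\alpha$ in place of $\cM$, the expression has mean at most $2\kappa U(\alpha)e^{\theta m_T}G(y-\kappa)=O(\kappa)$. Letting $\kappa\downarrow0$ gives, uniformly for bounded $y-m_T$,
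\begin{equation}\label{eq:trunc}
\Pro\Big(\sup_{-m\le t\le0}\{Y_T(Tt)+t\}\le y\Big)-\e\exp\Big(-e^{\theta m_T}\int_{-m}^0G(y-t)\,\cM(dt)\Big)\to0.
\end{equation}
Take $y=m_T+x$ with $x\ge0$, and use the upper tail of $V_T$. This gives
\[
\e\exp\Big(-ce^{-\theta x}\int_{-m}^0e^{\theta t}\cM(dt)\Big)\ge1-Ce^{-cx},
\]
with constants independent of $m$. Letting $m\to\infty$ and then $x\to\infty$ shows that $\int_{-\infty}^0e^{\theta t}\cM(dt)<\infty$ a.s. This fact and (\ref{eq:far}) allow us to take $m=\infty$ in (\ref{eq:trunc}). Monotonicity in $y$ and the tightness of $V_T-m_T$ make the convergence uniform over all $y$.

Finally, put
\[
F_u(x)=\e\exp\Big(-e^{\theta u}\int_{-\infty}^0G(u+x-t)\,\cM(dt)\Big).
\]
This function has period $1$ in $u$. It is jointly continuous, because $G$ has countably many discontinuities and $\cM$ has no fixed atoms. Every $u$ equals $m_T$ modulo $1$ along some sequence $T\to\infty$. So the distributions $F_u$ inherit the exponential tail bounds of Theorem~\ref{th:work}, uniformly in $u$. The mean $\chi_0(u)$ of $F_u$ is therefore continuous and periodic, and $\e V_T=m_T+\chi_0(m_T)+o(1)$. Subtracting (\ref{eq:EB}) proves part iii.) with $\chi=\chi_0-c_0$. \qed

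\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item A\"{\i}d\'ekon, E. 2013. Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} 41 1362--1426.
\item A\"{\i}d\'ekon, E., Z. Shi. 2010. Weak convergence for the minimal position in a branching random walk: a simple proof. \emph{Period. Math. Hungar.} 61 43--54.
\item Araman, V. F., H. Chen, P. W. Glynn, L. Xia. 2022. On a single server queue fed by scheduled traffic with Pareto perturbations. \emph{Queueing Systems} 100 61--91.
\item Araman, V. F., P. W. Glynn. 2012. Fractional Brownian motion with $H<1/2$ as a limit of scheduled traffic. \emph{J. Appl. Probab.} 49(3).
\item Araman, V. F., P. W. Glynn. 2022. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164.
\item Araman, V. F., P. W. Glynn. 2023. Gaussian limits for scheduled traffic with super-heavy tailed perturbations. arXiv:2303.05939.
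\item Arratia, R., L. Goldstein, L. Gordon. 1989. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 9--25.
\item Barral, J., A.-H. Fan. 2005. Covering numbers of different points in Dvoretzky covering. \emph{Bull. Sci. Math.} 129 275--317.
\item Barral, J., B. Mandelbrot. 2002. Multifractal products of cylindrical pulses. \emph{Probab. Theory Related Fields} 124 409--430.
\item Bramson, M. 1978a. Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.} 31 531--581.
\item Bramson, M. 1978b. Minimal displacement of branching random walk. \emph{Z. Wahrsch. Verw. Gebiete} 45 89--108.
\item Bramson, M., J. Ding, O. Zeitouni. 2016. Convergence in law of the maximum of nonlattice branching random walk. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52 1897--1924.
\item Caravenna, F., L. Chaumont. 2013. An invariance principle for random walk bridges conditioned to stay positive. \emph{Electron. J. Probab.} 18. arXiv:1204.6148.
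\item Cook, N., O. Zeitouni. 2020. Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.} 73 1660--1731.
\item Duplantier, B., R. Rhodes, S. Sheffield, V. Vargas. 2014. Critical Gaussian multiplicative chaos: convergence of the derivative martingale. \emph{Ann. Probab.} 42 1769--1808.
\item Fyodorov, Y. V., B. A. Khoruzhenko, N. J. Simm. 2016. Fractional Brownian motion with Hurst index $H=0$ and the Gaussian Unitary Ensemble. \emph{Ann. Probab.} 44 2980--3031.
\item Kahane, J.-P. 1985. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\item Kozlov, M. V. 1976. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21 791--804.
\item Lalley, S. P., T. Sellke. 1987. A conditional limit theorem for the frontier of a branching Brownian motion. \emph{Ann. Probab.} 15 1052--1061.
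\item Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10 1181--1197.
\item Madaule, T. 2015. Maximum of a log-correlated Gaussian field. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51 1369--1431.
\item Shepp, L. A. 1972. Covering the circle with random arcs. \emph{Israel J. Math.} 11 328--345.
\item Winsten, C. B. 1959. Geometric distributions in the theory of queues. \emph{J. Roy. Statist. Soc. B} 21 1--35.
\end{list}}

\end{document}
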